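\documentclass[11pt]{article}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{fullpage}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\Reps}{R_{\epsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of high-probability complexity for randomized\\
nonconvex minimization with inexact evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
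Li and Wright proved a high-probability bound on the stopping time of a method
that combines inexact gradient steps with randomly signed negative curvature
steps. We give a short, self-contained proof of their theorem, with its original
constants. The proof shows that, for an explicit constant $W$, the quantity
$\exp(f/W)$ contracts in expectation at every step of either type. It needs no
count of the two types of step, no concentration theorem, and no union bound.
It also yields a tail bound that is independent of the cap on the negative
curvature stepsizes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^d\to\R$ be smooth and possibly nonconvex, and let $\epsg,\epsH>0$. An
{\em $(\epsg,\epsH)$-approximate second-order point} of $f$ is a point $x$ with
\begin{equation}\label{eq:2on}
  \|\nabla f(x)\|\le\epsg,\qquad \lambda_{\min}(\nabla^2 f(x))\ge-\epsH .
\end{equation}
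Li and Wright~\cite{LW23} search for such points using only inexact gradients
and Hessians. Their method takes a gradient step if the gradient estimate is
large. Otherwise it moves along a direction of negative curvature, with the sign
decided by a fair coin. An unlucky toss can increase $f$, so the number of steps
cannot be bounded by a deterministic descent argument in general. Their main
result, \cite[Theorem~2.11]{LW23}, bounds this number with probability
$1-\delta$, at an additive cost that is logarithmic in $1/\delta$.

We derive that theorem from one observation. Taylor's theorem bounds the change
in $f$ at step $k$ by $-D_k+\sigma_ku_k$, where $\sigma_k=\pm1$ is the coin. On
a negative curvature step, the decrease $D_k$ is cubic in the stepsize, whereas
$u_k^2$ is only quadratic, and the stepsize is bounded below. On a gradient step,
$u_k=0$. As a result, every step satisfies
\[
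  u_k^2\le W D_k,\qquad\text{where } W=32\epsg^2/\epsH .
\]
Averaging over the two sides of the coin then shows that $\exp(f/W)$ shrinks by
a fixed factor per step in expectation. Since $\exp(f/W)$ is bounded away from
zero, the probability that the method is still running must decay at that rate.

Section~\ref{sec:alg} recalls the method and proves the one-step estimate.
Sections~\ref{sec:expected} and~\ref{sec:high-prob} deduce the expected and
high-probability bounds. No result of \cite{LW23} is assumed.
Section~\ref{sec:comparison} compares the proofs and the bounds they give.

\subsection{Prior Work}

\paragraph{Randomly signed steps.}
The algorithm, the assumptions, and the Taylor estimates in the proof of
Lemma~\ref{lem:step} are due to \cite{LW23}, which builds on the deterministic
method of \cite[Section~3.6]{WR22}. Random signs or symmetric random multipliers
for negative curvature steps appear earlier, for example in \cite{CR19,Arj20}.

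\paragraph{High-probability bounds.}
The only earlier proof of \cite[Theorem~2.11]{LW23} that we know is the original
one. A simplified analysis in \cite[Appendix~A.2]{Li23} applies Markov's
inequality to the expected stopping time, and so proves a weaker statement, with
$1/\delta$ in place of $\log(1/\delta)$. Berahas, Bollapragada, and
Dong~\cite{BBD26} obtain exponential tails for a different negative curvature
method, which uses noisy function values to choose signs and stepsizes.

\paragraph{Drift analysis.}
The use of an exponential potential to bound a hitting time is classical; see
Hajek~\cite{Haj82}. Our induction is the one behind
\cite[Theorem~2(iii)]{LeW13}. The bound $\cosh z\le e^{z^2/2}$ is familiar from
the proof of Azuma's inequality~\cite{Azu67}, and accounting for each increment
by its own conditional variance is the idea of Freedman's
inequality~\cite{Fre75}. Our contribution is the observation that
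$u_k^2\le WD_k$, which lets a single potential handle both types of step and all
admissible stepsizes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm on vectors and the spectral norm on
matrices, $\lambda_{\min}$ for the least eigenvalue, and $\Ind_A$ for the
indicator of an event $A$. Logarithms are natural.

\section{A randomized algorithm with a contracting potential}
\label{sec:main}

\subsection{Algorithm and Assumptions}
\label{sec:alg}

We work under the three assumptions of \cite{LW23}.

\begin{assump}\label{as:f}
We have $f\ge\bar f$ for some $\bar f\in\R$. Along the steps of the algorithm,
$\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz.
\end{assump}

Smoothness enters only through the standard Taylor bounds for a step $p$
from $x$:
\begin{align}
  f(x+p)-f(x)&\le\nabla f(x)^Tp+\tfrac L2\|p\|^2,\label{eq:taylor2}\\
  f(x+p)-f(x)&\le\nabla f(x)^Tp+\tfrac12p^T\nabla^2f(x)p+\tfrac M6\|p\|^3.
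  \label{eq:taylor3}
\end{align}

\begin{assump}\label{as:oracle}
The gradient estimate $g_k$ and symmetric Hessian estimate $H_k$ at $x_k$ obey
\[
  \|g_k-\nabla f(x_k)\|\le\tfrac13\max\{\epsg,\|g_k\|\},\qquad
  \|H_k-\nabla^2f(x_k)\|\le\tfrac29\epsH .
\]
\end{assump}

\begin{assump}\label{as:eig}
The eigenvector routine returns a unit vector $\hat p_k$ for which
$\hat\lambda_k:=\hat p_k^TH_k\hat p_k$ is within $\frac19\epsH$ of
$\lambda_{\min}(H_k)$.
\end{assump}

\begin{algorithm}[H]
  \caption{The method of Li and Wright \cite{LW23}}
  \label{alg:main}
  \KwIn{$x_0$, $\epsg$, $\epsH$, $L$, $M$, and a stepsize cap
        $\alpha\in[\epsH,L]$}
  \For{$k=0,1,2,\dotsc$}{
    \uIf{$\|g_k\|>\epsg$}{
      $x_{k+1}=x_k-\frac1Lg_k$ \tcp*{gradient step}
    }
    \uElseIf{$\hat\lambda_k<-\epsH$}{
      pick $\alpha_k\in[\epsH,\min\{\alpha,|\hat\lambda_k|\}]$, then toss a fair
      coin $\sigma_k\in\{-1,1\}$\;
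      $x_{k+1}=x_k+\frac{2\alpha_k}{M}\sigma_k\hat p_k$
      \tcp*{negative curvature step}
    }
    \Else{\Return $x_k$\;}
  }
\end{algorithm}

\medskip
As in \cite{LW23}, let $T\in\{0,1,\dotsc,\infty\}$ be the index at which the
algorithm returns, that is, the number of steps it takes. We put $x_k=x_T$ for
$k>T$. The estimates and stepsizes may be random and may depend on the past in
any way. It is convenient to toss $\sigma_k$ for every $k$, whether or not it is
used, and to let $\G_k$ be the $\sigma$-field of everything determined before that
toss. Thus $\sigma_k$ is independent of $\G_k$, while $x_k$, $g_k$, $\hat p_k$,
$\alpha_k$, and the event $\{T>k\}$ are $\G_k$-measurable.

For completeness, we record the quality of the output.

\begin{prop}[{\cite[Proposition~2.5]{LW23}}]\label{prop:output}
If $T<\infty$, then $x_T$ satisfies \eqref{eq:2on} with tolerances
$(\frac43\epsg,\frac43\epsH)$.
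\end{prop}
\begin{proof}
We have $\|\nabla f(x_T)\|\le\|g_T\|+\frac13\epsg\le\frac43\epsg$ and
$\lambda_{\min}(\nabla^2f(x_T))\ge\hat\lambda_T-\frac19\epsH-\frac29\epsH
\ge-\frac43\epsH$.
\end{proof}

The bounds on $T$ are expressed in terms of
\begin{equation}\label{eq:constants}
  \Delta:=f(x_0)-\bar f,\qquad
  \Reps:=\min\left\{\frac{\epsg^2}{6L},\frac{2\epsH^3}{9M^2}\right\},\qquad
  W:=\frac{32\epsg^2}{\epsH}.
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:f} and~\ref{as:oracle} hold. There are
$\G_k$-measurable $D_k$ and $u_k$ such that, on $\{T>k\}$,
\[
  f(x_{k+1})-f(x_k)\le-D_k+\sigma_ku_k,\qquad D_k\ge\Reps,\qquad u_k^2\le WD_k .
\]
\end{lemma}

\begin{proof}
On a gradient step, $\|g_k-\nabla f(x_k)\|\le\frac13\|g_k\|$, so
$\nabla f(x_k)^Tg_k\ge\frac23\|g_k\|^2$. By \eqref{eq:taylor2},
\[
  f(x_{k+1})-f(x_k)\le\Bigl(-\frac23+\frac12\Bigr)\frac{\|g_k\|^2}{L}
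  \le-\frac{\epsg^2}{6L},
\]
and we take $D_k=\epsg^2/(6L)$ and $u_k=0$.

On a negative curvature step,
$\hat p_k^T\nabla^2f(x_k)\hat p_k\le\hat\lambda_k+\frac29\epsH\le-\frac79\alpha_k$,
because $\epsH\le\alpha_k\le-\hat\lambda_k$. With
$u_k:=\frac{2\alpha_k}{M}\nabla f(x_k)^T\hat p_k$, the bound \eqref{eq:taylor3}
gives
\[
  f(x_{k+1})-f(x_k)\le\sigma_ku_k-\frac{14\alpha_k^3}{9M^2}
  +\frac{4\alpha_k^3}{3M^2}=\sigma_ku_k-D_k,
  \qquad D_k:=\frac{2\alpha_k^3}{9M^2}\ge\Reps .
\]
Here $\|g_k\|\le\epsg$, so $\|\nabla f(x_k)\|\le\frac43\epsg$ and
\begin{equation}\label{eq:noise}
  u_k^2\le\Bigl(\frac{8\alpha_k\epsg}{3M}\Bigr)^2
  =\frac{32\epsg^2}{\alpha_k}D_k\le WD_k,
\end{equation}
which is the last claim.
\end{proof}

\subsection{Bound on expected stopping time}
\label{sec:expected}

The expectation bound is not needed later, but it follows at once by the usual
additive drift argument (compare \cite[Theorem~1]{LeW13}).

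\begin{theorem}[{\cite[Theorem~2.6]{LW23}}]\label{thm:expected}
Under Assumptions~\ref{as:f} and~\ref{as:oracle}, $\E T\le\Delta/\Reps$. In
particular, $T$ is almost surely finite.
\end{theorem}
\begin{proof}
The variable $\Ind_{\{T>k\}}\sigma_ku_k$ is bounded and has mean zero. Hence
Lemma~\ref{lem:step} gives $\E f(x_{k+1})\le\E f(x_k)-\Reps\Prob(T>k)$. Summing
over $k$ and using $f\ge\bar f$, we get
$\Reps\,\E T=\Reps\sum_{k\ge0}\Prob(T>k)\le\Delta$.
\end{proof}

\subsection{High-probability bound on stopping time}
\label{sec:high-prob}

We state our bound, check that it gives the theorem of Li and Wright, and then
prove it.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:oracle} hold, and let $\delta\in(0,1)$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  T<n_\delta:=\frac{2\Delta}{\Reps}+\frac{2W}{\Reps}\log\frac1\delta
  =\frac{2\Delta}{\Reps}
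   +\max\left\{\frac{384L}{\epsH},\frac{288M^2\epsg^2}{\epsH^4}\right\}
    \log\frac1\delta .
\end{equation}
\end{theorem}

\begin{cor}[{\cite[Theorem~2.11]{LW23}}]\label{cor:LW}
Let Assumptions~\ref{as:f}--\ref{as:eig} hold, and let $\delta\in(0,1)$. Put
\begin{gather*}
  B=1+\frac{18\alpha L}{M\epsg},\qquad
  C=2304\frac{M^2\alpha^2\epsg^2}{\epsH^6},\\
  K=C\max\left\{\log\frac1\delta,\ \log\frac{4\Delta}{\Reps},\
  2\log(2BC),\ 1\right\}.
\end{gather*}
Then $T\le2\Delta/\Reps+BK$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
If $24M\epsg>\epsH^2$, then $\alpha\ge\epsH$ gives
\[
  BC\ge\frac{2304M^2\epsg^2}{\epsH^4}+\frac{18\cdot2304\,LM\epsg}{\epsH^3}
  \ge\frac{2304M^2\epsg^2}{\epsH^4}+\frac{1728L}{\epsH}.
\]
This exceeds the maximum in \eqref{eq:main}, and $BK\ge BC\log(1/\delta)$, so
Theorem~\ref{thm:main} gives the claim.

If $24M\epsg\le\epsH^2$, then by \eqref{eq:noise} every negative curvature step
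has $|u_k|\le\alpha_k\epsH^2/(9M^2)\le D_k/2$. Each step therefore lowers $f$ by
at least $\Reps/2$, however the coin falls, and $T\le2\Delta/\Reps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
  Z_k:=\Ind_{\{T\ge k\}}\exp\Bigl(\frac{f(x_k)-\bar f}{W}\Bigr).
\]
Recall that $\cosh z\le e^{z^2/2}$, as one sees from the power series and
$(2j)!\ge2^jj!$. On $\{T>k\}$, we apply Lemma~\ref{lem:step} and average over
$\sigma_k=\pm1$ to get
\begin{equation}\label{eq:contract}
  \E[Z_{k+1}\mid\G_k]
  \le Z_k\,e^{-D_k/W}\cosh\frac{u_k}{W}
  \le Z_k\exp\Bigl(-\frac{D_k}{W}+\frac{u_k^2}{2W^2}\Bigr)
  \le Z_k\,e^{-\Reps/(2W)},
\end{equation}
where the last step uses $u_k^2\le WD_k$ and $D_k\ge\Reps$. On $\{T\le k\}$ we
have $Z_{k+1}=0$. Hence $\E Z_{k+1}\le e^{-\Reps/(2W)}\,\E Z_k$ for all $k$.
Since $f\ge\bar f$ and $Z_0=e^{\Delta/W}$,
\[
  \Prob(T\ge k)\le\E Z_k\le\exp\Bigl(\frac{\Delta-k\Reps/2}{W}\Bigr).
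\]
For $k=\lceil n_\delta\rceil$, the left side is $\Prob(T\ge n_\delta)$ and the
right side is at most $\delta$.
\end{proof}

\begin{remark}[Oracles that can fail]
Sampled estimates meet Assumptions~\ref{as:oracle} and~\ref{as:eig} only with
high probability (compare \cite[Remark~2.14]{LW23}). Let $S\le\infty$ be the
first iteration at which either is violated, and suppose that
$\Prob(S=k)\le\xi$ for each integer $k$. The event $\{\min(T,S)>k\}$ lies in
$\G_k$, and the conclusions of Lemma~\ref{lem:step} hold on it. The proof above
thus applies with $\min(T,S)$ in place of $T$. Since
$\Prob(S<n_\delta)\le\lceil n_\delta\rceil\xi$, we have $T<n_\delta\le S$ with
probability at least $1-\delta-\lceil n_\delta\rceil\xi$. On that event,
Proposition~\ref{prop:output} applies to the output.
\end{remark}

\section{Comparison with previous results}
\label{sec:comparison}

Both proofs start from the same two Taylor estimates. The proof in \cite{LW23}
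then has five stages:
\begin{enumerate}
  \item It shows that a long run has at least $K$ negative curvature steps
        (Claim~2.15 there).
  \item It shows that the signed terms in such a run have a large average
        (Claim~2.16).
  \item It re-indexes those terms by the random times at which they occur,
        builds a filtration for this subsequence, and applies Azuma's inequality.
  \item It takes a union bound over the possible lengths of the subsequence.
  \item It solves the resulting implicit inequality
        $K\ge\frac C2\log\bigl((2\Delta/\Reps+BK)/\delta\bigr)$.
\end{enumerate}
These stages are needed because concentration is applied to a subsequence of
random length. Inequality~\eqref{eq:contract} holds at every step, so it can be
iterated up to a deterministic index, and it replaces all five. The case
distinction in Corollary~\ref{cor:LW} serves only to match the original
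constants.

The bound \eqref{eq:main} is also smaller than the original one whenever
$24M\epsg>\epsH^2$; in the remaining case, as we saw, $T\le2\Delta/\Reps$ always.
The terms $\log(4\Delta/\Reps)$ and $\log(2BC)$ disappear along with the union
bound. The cap $\alpha$ disappears because \eqref{eq:noise} compares the noise of
a step with the decrease of that same step, whereas \cite{LW23} bounds the noise
at stepsize $\alpha$ and the decrease at stepsize $\epsH$. The table gives the
orders of the common leading term and of the coefficients of $\log(1/\delta)$,
for $\epsg=\epsilon\to0$ with $L$, $M$, and $\Delta$ fixed.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|cc|c}
  \epsH & 2\Delta/\Reps & BC\ \ (\alpha=\epsH) & BC\ \ (\alpha=L)
        & 2W/\Reps\ \ (\text{any }\alpha)\\ \hline
  \epsilon^{1/2} & \epsilon^{-2} & \epsilon^{-1/2} & \epsilon^{-2} & \epsilon^{-1/2}\\
  \epsilon^{2/3} & \epsilon^{-2} & \epsilon^{-1}   & \epsilon^{-3} & \epsilon^{-2/3}\\
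  \epsilon       & \epsilon^{-3} & \epsilon^{-2}   & \epsilon^{-5} & \epsilon^{-2}
\end{array}
\]

\section{Conclusion}

The high-probability theorem of Li and Wright follows from two Taylor estimates
and an average over one coin toss. The resulting bound is twice the bound on the
expected stopping time plus an explicit multiple of $\log(1/\delta)$, and it is
the same for every admissible choice of negative curvature stepsizes.

\begin{thebibliography}{BBD26}

\bibitem[Arj+20]{Arj20}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan.
Second-order information in non-convex stochastic optimization: Power and
limitations. In {\em Conference on Learning Theory}, 2020.

\bibitem[Azu67]{Azu67}
K.~Azuma. Weighted sums of certain dependent random variables.
{\em T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[BBD26]{BBD26}
A.~S. Berahas, R.~Bollapragada, and W.~Dong. Negative curvature methods with
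high-probability complexity guarantees for stochastic nonconvex optimization.
arXiv:2603.03625, 2026.

\bibitem[CR19]{CR19}
F.~E. Curtis and D.~P. Robinson. Exploiting negative curvature in deterministic
and stochastic optimization. {\em Mathematical Programming}, 176:69--94, 2019.

\bibitem[Fre75]{Fre75}
D.~A. Freedman. On tail probabilities for martingales.
{\em Annals of Probability}, 3:100--118, 1975.

\bibitem[Haj82]{Haj82}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with
applications. {\em Advances in Applied Probability}, 14:502--525, 1982.

\bibitem[LeW13]{LeW13}
P.~K. Lehre and C.~Witt. General drift analysis with tail bounds.
arXiv:1307.2559, 2013. Numbering follows the 2018 version.

\bibitem[Li+23]{Li23}
S.~Li, Y.~Cheng, I.~Diakonikolas, J.~Diakonikolas, R.~Ge, and S.~J. Wright.
Robust second-order nonconvex optimization and its application to low rank
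matrix sensing. In {\em Advances in Neural Information Processing Systems},
2023. arXiv:2403.10547.

\bibitem[LW23]{LW23}
S.~Li and S.~J. Wright. A randomized algorithm for nonconvex minimization with
inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

\bibitem[WR22]{WR22}
S.~J. Wright and B.~Recht. {\em Optimization for Data Analysis}.
Cambridge University Press, 2022.

\end{thebibliography}
\end{document}
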